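# A short proof of the out-of-distribution risk bound for neural operators under Gaussian sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lara Benitez, Furuya, Faucher, Kratsios, Tricoche and de Hoop bounded the out-of-distribution risk of neural operators trained on Gaussian inputs. Their proof imports a convergence theorem for Gaussian empirical measures and a theorem relating metric entropy to small ball probabilities. We give a short proof that uses neither. Its main step is an inequality for the reciprocal mass of a randomly centered ball. Averaging Lipschitz functions over balls then gives the rate by a variance computation, with no partitions, truncation or isoperimetry. The rate holds for every infinite-dimensional centered Gaussian measure on a separable Banach space. We also correct two constants in the original statement and show that both corrections are necessary.

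## 1. Introduction

Neural operators are often trained on samples of one Gaussian random field and evaluated on inputs with another law. The main theorem of [1, Theorem 7.3] bounds the resulting risk. For $N$ samples, its sampling error has order $\psi^{-1}(\log N)$, where $\psi(r)=-\log\gamma(B(0,r))$ is the small ball function of the input law $\gamma$.

Following Hou et al. [2], the proof in [1] reduces the problem to the Wasserstein distance between $\gamma$ and its empirical measure. That distance is estimated by citing Boissard and Le Gouic [3], who treat the stronger distance $\mathcal W_2$. They build nested partitions and transport mass along the associated tree. They then truncate $\gamma$ using Gaussian isoperimetry and a transport-entropy inequality, and cover the remaining set using an estimate of Kuelbs and Li [4]. The entropy form of the risk bound also calls on Li and Linde [5]. Related results include Lei's rates in Hilbert spaces [6] and Mourtada's characterization of small ball probabilities [7].

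The argument in the arXiv version of [3] produces $\psi^{-1}(\theta\log N)$ for some $\theta<1$. Comparing this with $\psi^{-1}(\log N)$ takes more than the stated growth conditions: the function $\log^2(1/r)$ satisfies them, but the comparison fails for it. Our argument loses no factor in front of $\log N$.

### Our contributions

(a) We bound the mean reciprocal mass of a randomly centered ball by exactly $e^{\psi(r)}$ (Lemma 3.4). The closest result we know is that of Dereich and Lifshits [8], who bound the negative logarithm of the mass asymptotically by $2\psi(r/2)$. We borrow their computation of the mean mass from the difference of two Gaussian vectors. The lemma is in the spirit of Borell's reverse hypercontractivity.

(b) We deduce the $\mathcal W_1$ rate with no regularity condition on $\psi$ (Lemma 3.6). The telescoping sum of ball averages is taken from Bednorz's work on majorizing measures [9].

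(c) We obtain the entropy form by the covering argument of Kuelbs and Li [4], with Maurey's inequality replacing isoperimetry (Lemma 3.7).

The Gaussian input consists of the textbook facts in Section 3.1.

## 2. The networks

Let $D\subset\mathbb R^d$ be a bounded domain. All layers act on vector-valued $L^2(D)$ spaces. The activation $\sigma$ is $C_\sigma$-Lipschitz and acts entrywise. Each matrix $W$ has operator norm at most $C_w$. Each integral operator $\mathcal K$ has a kernel whose $L^2$-Frobenius norm is at most $C_k$.

**Standard neural operators.** The class $\mathscr N$ consists of the maps
$$(W_L+\mathcal K_L)\circ\sigma(W_{L-1}+\mathcal K_{L-1})\circ\cdots\circ\sigma(W_0+\mathcal K_0).$$

**Sequential neural operators with stochastic depth.** Given switches $Z_i,X_i\in\{0,1\}$, the class $\widetilde{\mathscr N}$ consists of the compositions, over $i=0,\dots,L$, of the blocks
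$$(Z_i\,\mathrm{Id}+X_if_i)\circ(Z_i\,\mathrm{Id}+X_i\,\sigma\circ\mathcal K_i),\qquad f_i=W_{i,M}\circ\sigma(W_{i,M-1})\circ\cdots\circ\sigma(W_{i,0}).$$

## 3. Out-of-distribution risk for Gaussian inputs

### 3.1. Preliminaries

**The Wasserstein distance.** For probability measures with finite first moments, we use the dual form
$$\mathcal W_1(\pi,\pi')=\sup\Big\{\int f\,d(\pi-\pi'):\ \operatorname{Lip}(f)\le1,\ f(0)=0\Big\}.$$

**Gaussian measures.** Let $\gamma\ne\delta_0$ be a centered Gaussian measure on a separable Banach space $(\mathcal X,\|\cdot\|)$. Write $(\mathcal H,|\cdot|)$ for its Cameron–Martin space and
$$\Sigma=\sup\{\|e\|_{L^2(\gamma)}:e\in\mathcal X^*,\ \|e\|\le1\}$$
for its weak variance. Then $\|h\|\le\Sigma|h|$ on $\mathcal H$, the second moment of $\gamma$ is finite, and its support is the closure of $\mathcal H$ [10]. In statements about $\gamma$ alone we replace $\mathcal X$ by this closed subspace, so every open ball $B(x,r)$ has positive mass. Put
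$$m(x,r)=\gamma(B(x,r)),\qquad b(r)=m(0,r),\qquad\psi=-\log b.$$

We use four classical facts. The first two are in [10]. The Appendix derives the last two from their finite-dimensional forms.

- **(G1) Log-concavity.** The function $\log m$ is concave in $(x,r)$.
- **(G2) Cameron–Martin formula.** For $h\in\mathcal H$ there is a measurable function $\hat h$ such that $\gamma(A\pm h)=e^{-|h|^2/2}\int_Ae^{\mp\hat h}\,d\gamma$ for all Borel sets $A$.
- **(G3) Maurey's inequality [11].** Let $f,g\ge0$ be lower semicontinuous, with $f(x+h)g(x)\le e^{|h|^2/4}$ for all $x\in\mathcal X$ and $h\in\mathcal H$. Then $\int f\,d\gamma\int g\,d\gamma\le1$.
- **(G4) Concentration [12].** Let $F:\mathcal X^N\to\mathbb R$ be Lipschitz, with $|F(x+h)-F(x)|\le s(\sum_n|h_n|^2)^{1/2}$ for all $h\in\mathcal H^N$. Then, under $\gamma^{\otimes N}$, we have $\mathbb P(F>\mathbb EF+st)\le e^{-t^2/2}$ for $t\ge0$.

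By (G1), $m$ is continuous in $r$. Hence spheres are null, and inclusion of balls shows that $m$ is continuous in $x$. The function $\psi$ is a decreasing bijection of $(0,\infty)$, and we set $\psi^{-1}(0)=\infty$.

Symmetry and (G1) give Anderson's inequality $m(x,r)\le b(r)$. Combining it with (G2) and Cauchy–Schwarz, we obtain
$$m(x,r)^2\le e^{|h|^2}m(x+h,r)\,m(x-h,r)\le e^{|h|^2}m(x+h,r)\,b(r).\tag{1}$$

Finally, $H(s)$ denotes the logarithm of the least number of $\mathcal X$-balls of radius $s$ that cover the closed unit ball of $\mathcal H$.

### 3.2. The risk bound

Let $\mathcal Y$ be a separable Banach space, and norm $\mathcal X\times\mathcal Y$ by $(\|a\|^2+\|u\|^2)^{1/2}$. Let $\mathcal G^\star:\mathcal X\to\mathcal Y$ be $L^\star$-Lipschitz, and let $\epsilon$ be an integrable $\mathcal Y$-valued noise, independent of the inputs.

Draw $a_1,\dots,a_N$ independently from $\gamma$, and set $\gamma_N=\frac1N\sum_n\delta_{a_n}$. As in [1], $\mu$ and $\mu^N$ are the laws of $(a,\mathcal G^\star(a)+\epsilon)$ for $a\sim\gamma$ and $a\sim\gamma_N$, respectively. The test law satisfies $\mathcal W_1(\mu_{OOD},\mu)\le\varepsilon$.

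The loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ satisfies
$$|\ell(y,u)-\ell(y',u')|\le L_\ell\,\big|(\|y-y'\|,\|u-u'\|)\big|_p,$$
where $|\cdot|_p$ is the $p$-norm on $\mathbb R^2$ and $p\in\{2,\infty\}$. Write $R_\pi(\mathcal G)=\int\ell(\mathcal G(a),u)\,d\pi(a,u)$. For a class $\mathscr G$ of $L_{\mathscr G}$-Lipschitz maps from $\mathcal X$ to $\mathcal Y$, set
$$\bar L=L_\ell\max\{1,L^\star\}\max\{1,L_{\mathscr G}\},\qquad \kappa=\frac{|(L_{\mathscr G},L^\star)|_p}{\max\{1,L^\star\}\max\{1,L_{\mathscr G}\}}.$$
Thus $\kappa\le1$ if $p=\infty$, and $\kappa\le\sqrt2$ if $p=2$.

**Assumption 3.1.**

(i) There is $c>0$ with $\psi(r)\le c\,\psi(2r)$ for all small $r$.

(ii) For every $q>0$, we have $N^{-q}=o(\psi^{-1}(\log N))$.

**Theorem 3.2 (Out-of-distribution risk).** *Under Assumption 3.1, there is a constant $C_\gamma$, depending only on $\gamma$, such that for every $N\ge1$ and $0<\delta\le1$, with probability at least $1-\delta$,*
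$$\sup_{\mathcal G\in\mathscr G}\big[R_{\mu_{OOD}}(\mathcal G)-R_{\mu^N}(\mathcal G)\big]\le\bar L\Big(\varepsilon+C_\gamma\,\psi^{-1}(\log N)+\kappa\,\Sigma\sqrt{\frac{2\log(1/\delta)}N}\Big).\tag{2}$$
*For the classes of Section 2 one may take*
$$L_{\mathscr N}=(C_w+C_k)^{L+1}C_\sigma^L,\qquad L_{\widetilde{\mathscr N}}=\prod_{i=0}^L(Z_i+X_iC_w^{M+1}C_\sigma^M)(Z_i+X_iC_kC_\sigma).\tag{3}$$
*Suppose also that, for some $\alpha>0$ and $\beta\in\mathbb R$,*
$$H(s)=O\big(s^{-2\alpha/(2+\alpha)}\log(1/s)^{2\beta/(2+\alpha)}\big)\qquad(s\to0).\tag{4}$$
*Let $\Psi$ be the inverse of $\varphi(r)=r^{-\alpha}\log(1/r)^\beta$ on its decreasing branch at $0$. Then (2) also holds with $\Psi(\log N)$ in place of $\psi^{-1}(\log N)$, whenever $\Psi(\log N)$ is defined.*

**Remark 3.3 (Relation to the original statement).** The inequality printed in [1] has $\bar LR_{\mu^N}$ in place of $R_{\mu^N}$, and $1$ in place of $\kappa$. Since $\ell\ge0$, it follows from (2) whenever $\bar L\ge1$ and $\kappa\le1$. In particular, it holds verbatim if $L_\ell\ge1$ is a Lipschitz bound for $p=\infty$.

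The proof in [1] uses $p=2$ and treats $a\mapsto(a,\mathcal G^\star(a))$ as $\max\{1,L^\star\}$-Lipschitz, although its constant can be $\sqrt{1+(L^\star)^2}$. Example 3.8 shows that the printed inequality can fail when $\kappa>1$, and also when $\bar L<1$.

We read $\mathcal W_1$ as the usual Wasserstein distance, measure entropy in the norm of $\mathcal X$, and let the switches in (3) carry the running index. The remaining network hypotheses of [1] are not needed. One of them, bounded support of the inputs, cannot hold for $\gamma$.

### 3.3. Derivation of Theorem 3.2

Let $\nu$ be the law of $2a$ for $a\sim\gamma$. The first lemma is the main step.

**Lemma 3.4 (Randomly centered balls).** *For every $r>0$,*
$$\int\frac{\gamma(dx)}{\nu(B(x,4r))}\le\frac1{b(r)}.$$

*Proof.* The function $v(x)=\nu(B(x,4r))=m(x/2,2r)$ is positive and continuous. Inequality (1), applied to $x/2$, $h/2$ and $2r$, reads
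$$v(x)^2\le e^{|h|^2/4}\,v(x+h)\,b(2r).$$
So (G3) applies to $f=1/v$ and $g=v^2/b(2r)$. It remains to show that $\int g\,d\gamma\ge b(r)$.

For independent $a,a'\sim\gamma$, the vector $a'-a/2$ has the law of $\frac{\sqrt5}2a$. Therefore $\int v\,d\gamma=b(4r/\sqrt5)\ge b(3r/2)$. By Jensen's inequality and (G1),
$$\int v^2\,d\gamma\ge b(3r/2)^2\ge b(r)\,b(2r).\qquad\square$$

**Lemma 3.5 (Growth of small balls).** *If $\dim\mathcal H=\infty$, there is $r_*>0$ such that $b(4r)\ge64\,b(r)$ for $0<r\le r_*$.*

*Proof.* By Riesz's lemma, there are $h_1,\dots,h_{128}\in\mathcal H$ with $\|h_i\|=3$ and $\|h_i-h_j\|>2$ for $i\ne j$. The balls $B(rh_i,r)$ are disjoint and lie in $B(0,4r)$. By (1) at $x=0$, the $i$th has mass at least $e^{-r^2|h_i|^2}b(r)$. For small $r$, each of these masses is at least $b(r)/2$. $\square$

**Lemma 3.6 (Mean sampling error).** *Suppose that $\dim\mathcal H=\infty$, and let $V=(\int\|y\|^2\,\nu(dy))^{1/2}$. For every $N\ge2$,*
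$$\mathbb E\,\mathcal W_1(\gamma,\gamma_N)\le(60+V/r_*)\,\psi^{-1}(\log N).$$

*Proof.* Put $r=\psi^{-1}(\log N)$ and $r_j=4^jr$. Let $J\ge0$ be the first index with $r_J>r_*$. Since $b(r)=1/N$, Lemma 3.5 gives $Nb(r_j)\ge64^j$ for $0\le j\le J$.

**Averaging over balls.** Let $A_jf(x)$ be the $\nu$-average of $f$ over $B(x,6r_j)$, and let $P_j=A_0A_1\cdots A_j$. Then
$$P_jf(x)=\int p_j(x,y)f(y)\,\nu(dy),$$
where $p_j(x,\cdot)$ is the density of the endpoint of a random walk started at $x$. Step $i$ of the walk, for $i=0,\dots,j$, samples from $\nu$ conditioned on the ball of radius $6r_i$ around the current point.

Before its last step, the walk has moved at most $6\sum_{i<j}r_i<2r_j$. The last ball therefore contains $B(x,4r_j)$, and so
$$\int p_j(x,y)^2\,\nu(dy)\le\sup_yp_j(x,y)\le\frac1{\nu(B(x,4r_j))}.$$

Set $\xi_j(y)=\int p_j(x,y)\,(\gamma-\gamma_N)(dx)$. For each $y$, this is an average of $N$ independent centered variables. By Lemma 3.4, for $j\le J$,
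$$\mathbb E\|\xi_j\|_{L^2(\nu)}^2\le\frac1N\iint p_j(x,y)^2\,\nu(dy)\,\gamma(dx)\le\frac1{Nb(r_j)}\le64^{-j}.\tag{5}$$

**Summing over scales.** Let $f$ be $1$-Lipschitz with $f(0)=0$. Then $|f-A_jf|\le6r_j$ and $\|f\|_{L^2(\nu)}\le V$. Integrate the identity
$$f=(f-A_0f)+\sum_{j=0}^{J-1}P_j(f-A_{j+1}f)+P_Jf$$
against $\gamma-\gamma_N$, using $\int P_jg\,d(\gamma-\gamma_N)=\int g\,\xi_j\,d\nu$. Applying Cauchy–Schwarz and taking the supremum over $f$ gives
$$\mathcal W_1(\gamma,\gamma_N)\le12r+\sum_{j=0}^{J-1}6r_{j+1}\|\xi_j\|_{L^2(\nu)}+V\|\xi_J\|_{L^2(\nu)}.$$
By (5), the expectation is at most $12r+24r\sum_{j\ge0}2^{-j}+8^{-J}V$. Finally, $8^{-J}\le4^{-J}<r/r_*$. $\square$

The next lemma is needed only for the last assertion of the theorem.

**Lemma 3.7 (From entropy to small balls).** *Under Assumption 3.1(i) and (4), there is $K$ such that $\psi^{-1}(t)\le K\Psi(t)$ for all large $t$.*

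*Proof.* For small $r$, set $\lambda=4\sqrt{\psi(r)}$. Cover $\{h:|h|\le\lambda\}$ by $e^{H(r/\lambda)}$ balls $B(z_i,r)$. Let $U$ be the open set of points at distance greater than $2r$ from every $z_i$.

If $\|x\|<r$ and $x+h\in U$, then $|h|>\lambda$. Thus (G3) applies to $f=e^{\lambda^2/4}\mathbf 1_U$ and $g=\mathbf 1_{B(0,r)}$, and gives $\gamma(U)\le e^{-3\psi(r)}\le\frac12$. Anderson's inequality now yields $\frac12\le e^{H(r/\lambda)}b(2r)$. Hence
$$\psi(r)/c\le\psi(2r)\le\log2+H(r/\lambda).$$

Iterating Assumption 3.1(i) shows that $\psi(r)$ grows at most polynomially in $1/r$, so $\log(\lambda/r)\asymp\log(1/r)$. Since $\psi(r)\to\infty$, the last display and (4) give
$$\psi(r)=O\big(\psi(r)^{\alpha/(2+\alpha)}\varphi(r)^{2/(2+\alpha)}\big).$$
That is, $\psi=O(\varphi)$. Since $\varphi(Kr)/\varphi(r)\to K^{-\alpha}$, a sufficiently large $K$ satisfies $\psi(Kr)\le\varphi(r)$ for all small $r$. Take $r=\Psi(t)$. $\square$

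*Proof of Theorem 3.2.*

**Change of measure.** Fix $\mathcal G\in\mathscr G$. The map $(a,u)\mapsto\ell(\mathcal G(a),u)$ is $\bar L$-Lipschitz. The map $a\mapsto\mathbb E_\epsilon\,\ell(\mathcal G(a),\mathcal G^\star(a)+\epsilon)$ is Lipschitz with constant $L_\ell|(L_{\mathscr G},L^\star)|_p=\kappa\bar L$. Integrate the first against $\mu_{OOD}-\mu$ and the second against $\gamma-\gamma_N$. Adding the results gives
$$R_{\mu_{OOD}}(\mathcal G)-R_{\mu^N}(\mathcal G)\le\bar L(\varepsilon+\kappa F),\qquad F=\mathcal W_1(\gamma,\gamma_N).\tag{6}$$

**Concentration.** Shifting each $a_n$ by $h_n$ changes $F$ by at most $\frac1N\sum_n\|h_n\|$. For $h_n\in\mathcal H$, this is at most $\Sigma N^{-1/2}(\sum_n|h_n|^2)^{1/2}$. By (G4), with probability at least $1-\delta$,
$$F\le\mathbb EF+\Sigma\sqrt{2\log(1/\delta)/N}.\tag{7}$$
This event depends only on the samples. It therefore serves for all $\mathcal G$ and all values of the switches at once.

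**The mean.** If $\mathcal H$ had finite dimension $k$, we would have $b(r)\asymp r^k$ and $\psi^{-1}(\log N)\asymp N^{-1/k}$, contrary to Assumption 3.1(ii). So Lemma 3.6 applies. Together with (6) and (7), it proves (2) with $C_\gamma=\sqrt2\,(60+V/r_*)$. The case $N=1$ is trivial.

Under (4), Lemmas 3.6 and 3.7 give $\mathbb EF=O(\Psi(\log N))$ for large $N$. The bound $\mathbb EF\le2\,\mathbb E\|a_1\|$ covers the finitely many remaining values. Enlarging $C_\gamma$ proves the last assertion.

**The Lipschitz constants.** On $L^2$, each matrix has norm at most $C_w$ and the activation is $C_\sigma$-Lipschitz. Each integral operator has norm at most $C_k$, by Cauchy–Schwarz. Lipschitz bounds add under sums and multiply under composition, which gives (3). $\square$

### 3.4. Necessity of the corrections

**Example 3.8.** Let $\gamma$ be Wiener measure on $\mathcal X=\mathcal Y=L^2[0,1]$. Assumption 3.1 holds by the classical estimate $\psi(r)\sim1/(8r^2)$. The leading covariance eigenfunction is $e(t)=\sqrt2\sin(\pi t/2)$, so $\langle a,e\rangle$ has variance $\Sigma^2$.

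Take $N=2$, $\mathcal G^\star=\mathrm{Id}$, no noise, $\mu_{OOD}=\mu$ and $\varepsilon=0$. The map $\mathcal G(a)=\frac12a+\frac12\langle a,e\rangle e$ belongs to $\mathscr N$ with $L=0$ and $C_w=C_k=\frac12$, for which $L_{\mathscr N}=1$. Consider the losses
$$\ell_T(y,u)=\big(T+\langle y+u,e\rangle/\sqrt2\big)_+.$$
For $p=2$ we have $L_\ell=\bar L=1$ and $\kappa=\sqrt2$.

As $T\to\infty$, the gap $R_\mu(\mathcal G)-R_{\mu^N}(\mathcal G)$ converges almost surely to $-\langle a_1+a_2,e\rangle/\sqrt2$. This limit is centered normal with variance $\Sigma^2$. Its upper $\delta$-quantile is asymptotic to $\sqrt2\,\Sigma\sqrt{\log(1/\delta)}$ as $\delta\to0$. Since $C_\gamma$ depends on neither $T$ nor $\delta$, no smaller number can replace $\kappa=\sqrt2$ in (2).

For the loss $\ell_T/2$, we have $\bar L=\frac12$ and
$$R_\mu(\mathcal G)-\bar LR_{\mu^N}(\mathcal G)=T/4+O(1)$$
almost surely. The right-hand side of (2) does not depend on $T$. So the coefficient $\bar L$ on the empirical risk is not admissible in general when $\bar L<1$.

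## 4. Summary and discussion

The proof of (2) uses Assumption 3.1 only to ensure that $\dim\mathcal H=\infty$. The doubling condition and metric entropy enter only when the rate is rewritten in terms of $\Psi$.

The order in Lemma 3.6 is optimal for every such measure. Indeed, let $r=\psi^{-1}(\log N)\le4r_*$. By Anderson's inequality and Lemma 3.5, the balls $B(a_n,r/4)$ have total mass at most $1/64$. Testing against the distance to the sample gives $\mathcal W_1(\gamma,\gamma_N)\ge r/5$. A faster rate for neural operators would therefore require an argument that does not pass through (6).

## Appendix. The Banach space forms of (G3) and (G4)

For the standard Gaussian measure on $\mathbb R^k$, (G4) is the concentration inequality of [12]. Statement (G3) is the Prékopa–Leindler inequality for $f\phi$, $g\phi$ and $\phi$, where $\phi$ is the Gaussian density. Its hypothesis follows from
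$$e^{|s-t|^2/4}\phi(s)\phi(t)=\phi\big(\tfrac{s+t}2\big)^2.$$

In general, let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $(\zeta_i)$ be independent standard normal variables. The sums $S_k=\sum_{i\le k}\zeta_ie_i$ converge in $\mathcal X$, almost surely and in mean, to a vector with law $\gamma$ [10].

The finite-dimensional inequality gives $\mathbb Ef(S_k)\,\mathbb Eg(S_k)\le1$. Lower semicontinuity and Fatou's lemma then give (G3).

For (G4), evaluate $F$ at $N$ independent copies of $S_k$. These values converge almost surely and in mean, because $F$ is Lipschitz. Fatou's lemma passes the tail bound to the limit.
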